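# Interval Linear Programming under Arbitrary Transformations: Equations with Free Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval linear programs are usually studied in three forms, none of which permits an interval coefficient of a free variable in an equation. We call such a coefficient *critical*. The two textbook ways of removing it, splitting the equation and splitting the variable, are known to change the optimal set. We ask whether any other transformation can do better.

We allow arbitrary auxiliary variables, constraints and costs, and require only that the transformation be independent of the objective vector. For interval equations with a regular basis, we prove that either plain splitting preserves the optimal sets, or no transformation into the three forms does. For homogeneous equations, also with bounded variables, we determine the least attainable number of critical coefficients. If all $mn$ coefficients of $m<n$ equations are uncertain, this number is $n-1$.

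*Keywords.* Interval linear programming; Optimal set; Transformations; Free variables

## 1 Introduction

In classical linear programming, the form of a model is a matter of convenience. This changes when the coefficients are only known to lie in intervals. A rewriting that copies a coefficient lets the copies vary independently, and the additional scenarios may have additional solutions. This effect is known as the dependency problem, see the survey [6].

For feasibility, the problem can often be avoided. Li [8] showed that splitting equations preserves the weakly feasible set, and Hladík [7] found further transformations of interval systems. Optimality was examined by Garajová, Hladík and Rada [4]. They proved that the textbook transformations preserve the optimal set if the matrix is fixed, and showed by example that they may fail otherwise. Moreover, testing weak optimality of a point is NP-hard with equations, but polynomial with inequalities only [9]. Neither result excludes a more elaborate transformation with auxiliary variables.

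This paper gives an obstruction that applies to all transformations independent of the objective vector, regardless of their size and without any complexity assumption. We assign a number $\kappa(\boldsymbol A)$ to an interval matrix and prove that at least $\kappa(\boldsymbol A)$ critical coefficients remain in every transformation of $\boldsymbol Ax=\boldsymbol b$ that preserves the optimal sets. The bound holds even for rough enclosures of these sets. For homogeneous equations, we give a transformation attaining it.

Section 2 fixes the notation. Section 3 defines general transformations and presents the construction. Section 4 develops a perturbation lemma, from which the lower bounds are derived in Section 5. Section 6 concludes the paper.

## 2 Interval Linear Programming

An interval matrix $\boldsymbol A$ with center $A_c$ and radius $A_\Delta$ is the set $\{A:|A-A_c|\le A_\Delta\}$. An entry is *uncertain* if its radius is positive. An *interval linear program* (ILP) is the family of linear programs, called *scenarios*, obtained by choosing all coefficients independently from their intervals. Its *optimal set* is the union of the optimal sets of the scenarios.

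A general ILP may contain equations and inequalities, and both free and non-negative variables. The usual forms are

$$
\begin{aligned}
&\text{(I)} &&\min \boldsymbol c^Tx \ \text{ subject to }\ \boldsymbol Ax=\boldsymbol b,\ x\ge0,\\
&\text{(II)} &&\min \boldsymbol c^Tx \ \text{ subject to }\ \boldsymbol Ax\le\boldsymbol b,\\
&\text{(III)} &&\min \boldsymbol c^Tx \ \text{ subject to }\ \boldsymbol Ax\le\boldsymbol b,\ x\ge0.
\end{aligned}
$$

A matrix entry is *critical* if it is uncertain, lies in an equation and multiplies a free variable. Programs of types (I)–(III) have no critical coefficients.

We study the constraints

$$\boldsymbol Ax=\boldsymbol b,\qquad Cx\le f,\qquad x\in\mathbb R^n, \tag{1}$$

with $m\ge 1$ interval equations and a possibly empty system of real inequalities. **Throughout, we assume that $\boldsymbol A$ has a regular basis**, i.e., a set $B$ of $m$ columns such that $A_B$ is non-singular for all $A\in\boldsymbol A$. The remaining columns form the set $N$. The assumption holds whenever $A_c$ has full row rank and the intervals are narrow enough. For $c\in\mathbb R^n$, let $\mathcal S(c)$ be the optimal set of minimizing $c^Tx$ over (1).

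**Theorem 1** ([8]). *A vector solves some scenario of $\boldsymbol Ax=\boldsymbol b$ if and only if it solves some scenario of $\boldsymbol Ax\le\boldsymbol b,\ \boldsymbol Ax\ge\boldsymbol b$.*

We use strict complementarity [5], basic properties of polyhedral functions [10], and the following facts on semialgebraic sets [2]:

- They are closed under first-order definitions, and each is a finite union of connected smooth manifolds.
- The relative boundary of a semialgebraic subset is nowhere dense.
- Closure preserves dimension, and projection does not increase it. A set whose fibers over $\mathbb R^k$ have dimension at most $n$ has dimension at most $k+n$.
- The dimension of a smooth semialgebraic image of a manifold is the maximal rank of the differential.

## 3 Transformations of Interval Equations

A *transformation* of (1) is a general ILP $Q$, with variables $u$ and objective $\boldsymbol d^Tu$, together with a real affine map $u\mapsto x(u)\in\mathbb R^n$. Let $\mathcal S_Q(c)$ be the image under this map of the optimal set for the objective $\boldsymbol d^Tu+c^Tx(u)$. The transformation is *exact* if $\mathcal S_Q(c)=\mathcal S(c)$ for all $c\in\mathbb R^n$. Interval objectives are then covered by taking unions.

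Adding slack variables, splitting equations and splitting variables are transformations in this sense. In general, $Q$ may be arbitrarily large, and it may dispose of unwanted scenarios by making them infeasible or unbounded.

**Example 1.** Minimize $x$ subject to $z=[0,1]x$ and $-1\le x\le1$. The optimal set is $\{-1\}\times[-1,0]$. Splitting the equation creates the scenario $0\le z\le x$, in which $(0,0)$ is optimal. Splitting the variable creates the scenario $z=1x^+-0x^-$, in which $(-1,1)$ is optimal.

**The number $\kappa$.** We define

$$\mathcal R=\{(x,A^Ty):A\in\boldsymbol A,\ Ax=0,\ y\in\mathbb R^m\},\qquad \kappa(\boldsymbol A)=\dim\mathcal R-n .$$

For a matrix position $e=(i,j)$, write $\xi_e=\xi_j$ if $\xi$ is indexed by columns, and $\eta_e=\eta_i$ if $\eta$ is indexed by rows. Given subspaces $V,U$ of such vectors and a pair $(u,y)$, consider the linear forms

$$\varphi_e(\xi,\eta)=y_e\xi_e+\eta_eu_e,\qquad (\xi,\eta)\in V\times U .$$

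We regard a linear dependency $\gamma$ among these forms as a matrix. Thus, $\gamma$ is a dependency if and only if

$$y^T\gamma\xi=0\ \text{ for all }\xi\in V,\qquad \eta^T\gamma u=0\ \text{ for all }\eta\in U. \tag{2}$$

**Lemma 1.** *Let $E$ be the set of uncertain positions of $\boldsymbol A$. Then $\kappa(\boldsymbol A)$ is the maximal rank of the forms $\varphi_e$, $e\in E$, on $\ker A\times\mathbb R^m$ at a pair $(x,y)$, over all $A\in\boldsymbol A$, $x\in\ker A$ and $y\in\mathbb R^m$.*

*Proof.* The triples $(A,x,y)$ with $A$ in the relative interior of $\boldsymbol A$ form a manifold of dimension $|E|+n$. It is dense among all triples, so the maximal rank is attained on it. A tangent vector $(\gamma,\dot x,\dot y)$ lies in the kernel of the differential of $(A,x,y)\mapsto(x,A^Ty)$ exactly when $\dot x=0$, $\gamma x=0$ and $\gamma^Ty=-A^T\dot y$. By (2), this kernel is isomorphic to the space of dependencies. Hence the rank of the differential is $n$ plus the rank of the forms. ∎

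We note three cases.

- We have $\kappa=0$ if and only if $A_\Delta|x|=0$ for all $x\in\ker A_c$. All $A\in\boldsymbol A$ then have the same kernel.
- One equation with $k$ uncertain coefficients and a non-zero fixed coefficient has $\kappa=k$.
- If $m<n$ and all entries are uncertain, then $\kappa=n-1$. Indeed, for $x,y\neq0$, the equation $y\xi^T+\eta x^T=0$ has a one-dimensional solution space.

**Theorem 2.** *System (1) has an exact transformation with at most $n$ critical coefficients. If $\boldsymbol b=0$, then $\kappa(\boldsymbol A)$ critical coefficients suffice.*

*Proof.* Put $k=n$ or $k=\kappa(\boldsymbol A)$, respectively. We first show that every $x\in\mathcal S(c)$ is optimal for a matrix lying in a face of the box $\boldsymbol A$ of dimension at most $k$.

Let $x$ be optimal for $(A,b)$, with multipliers $y$ of the equations. The forms $\varphi_e$ on $\ker A\times\mathbb R^m$ at $(x,y)$ have rank at most $k$. Suppose that more than $k$ entries of $A$ are strictly inside their intervals. Then there are $\gamma\ne0$, supported on these entries, and $\dot y$ with $\gamma x=0$ and $\gamma^Ty=-A^T\dot y$. If some non-zero row $\gamma_i$ has $y_i=0$, add $t\gamma_i$ to $A_i$ and change nothing else. Otherwise, following the row scaling of [9], put

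$$y(t)=y+t\dot y,\qquad A_i(t)=A_i+\frac{t\,y_i}{y_i+t\dot y_i}\,\gamma_i\quad\text{for }\gamma_i\ne0 .$$

In both cases, $A(t)x$ and $A(t)^Ty(t)$ are constant, so $x$ stays optimal. The matrix $A(t)$ is unbounded on the maximal interval around $0$ on which it is defined. We stop when a further entry first reaches a bound, and repeat.

Now introduce free variables $p,q\in\mathbb R^k$ and $w\in\m R^m$, with the constraints

$$q_l=[0,1]\,p_l\quad(l=1,\dots,k),\qquad w=\boldsymbol b,\qquad Cx\le f .$$

Let $F$ be a face of dimension at most $k$, with lower corner $A_F$ and varying entries $(i_l,j_l)$ of widths $\Delta_l$. Write $\ell_F(x,p,q,w)=0$ for the real equations

$$p_l=x_{j_l}\quad(l\le\dim F),\qquad A_Fx+\textstyle\sum_{l\le\dim F}\Delta_lq_l1_{i_l}=w,$$

where $1_i$ is a unit vector. Add variables $\sigma_F,\rho\ge0$, the cost $-\rho$, and the entry-wise constraints

$$|\ell_F|\le\sigma_F,\qquad [0,1]\sigma_F\le0,\qquad \rho\le\sigma_F,\qquad \sigma_F+\sigma_{F'}\ge1\quad(F\ne F').$$

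Say that a scenario selects $F$ if the coefficient in $[0,1]\sigma_F\le0$ is positive. A scenario selecting two faces is infeasible, and one selecting none has no optimum. If exactly $F$ is selected, then $\rho=0$ and $x$ ranges over the feasible set of a scenario of (1) with $A\in F$. All such scenarios occur, so the transformation is exact. ∎

## 4 Perturbations of Primal–Dual Pairs

Let us recall a standard fact, cf. [3]. Its last claim follows by differentiating $H(t)\xi(t)=0$.

**Lemma 2.** *Let $H(t)$ be a smooth matrix curve with $\operatorname{rank}H(t)\le\operatorname{rank}H(0)$. Then the rank is constant near $0$, every vector of $\ker H(0)$ extends to a smooth curve $\xi(t)\in\ker H(t)$, and $\dot H(0)$ maps $\ker H(0)$ into $\operatorname{im}H(0)$.*

From now on, a *triple* $(M,u,y)$ satisfies $Mu=0$ and $y^TM=0$. Fix $M$, put $V=\ker M$ and $U=\ker M^T$, and let $E$ be a set of positions. For $D\subseteq E$, let $V_D=\{(\xi_e)_{e\in D}:\xi\in V\}$, and define $U_D$ likewise.

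A pair $(u,y)\in V\times U$ is *generic* if

- every subfamily of the forms $\varphi_e$ has its largest possible rank, and
- each $u_e$ and each $y_e$ is non-zero, unless that coordinate vanishes on all of $V$ or $U$, respectively.

Generic pairs form an open dense set. A *circuit* is a minimal set of positions whose forms are dependent. The dependencies of circuits span all dependencies. The underlying matroid is that of a Hadamard product of two linear spaces, which was described by Bernstein [1]. We need to know that its circuits give actual perturbations of a triple.

**Lemma 3.** *Let $(u,y)$ be generic and let $D$ be a circuit with dependency $\delta$. There is a smooth curve of triples through $(M,u,y)$ along which only the entries in $D$ change and $\dot M(0)=\delta$. If $|D|\ge2$, then $\dim V_D+\dim U_D=|D|$.*

*Proof.* If $D=\{(i,j)\}$, then $V_D=0$ or $U_D=0$. By symmetry, assume the former. Then $1_j^T=w^TM$ for some $w$, and we take, up to scaling of $t$,

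$$\Bigl(M+t1_i1_j^T,\ \ u,\ \ y-\frac{ty_i}{1+tw_i}\,w\Bigr).$$

Let $|D|\ge2$, so that $u_ey_e\ne0$ on $D$. The map $\Phi=(\varphi_e)_{e\in D}$ has image $\delta^\perp$. Any $(\xi,\eta)\in\ker\Phi$ satisfies $\xi_e=\lambda_eu_e$ and $\eta_e=-\lambda_ey_e$ for some $\lambda\in\mathbb R^D$. Apply Lemma 2 to $\Phi$ at the pairs $(u-t\xi',y+t\eta')$, where $(\xi',\eta')\in V\times U$. It gives $(\lambda_e\varphi_e(\xi',\eta'))_e\in\delta^\perp$. Hence $(\lambda_e\delta_e)_e$ is a dependency, and $\lambda$ is constant. Therefore

$$\ker\Phi=\mathbb R(u,-y)\oplus Z,$$

where $Z$ consists of the pairs in $V\times U$ vanishing on $D$. This proves the dimension formula.

For $\gamma$ supported on $D$, put $\Psi(\gamma,u',y')=((M+\gamma)^Ty',(M+\gamma)u')$. Let $\Psi'$ be its differential at $(0,u,y)$. Directly from the definitions, $(\operatorname{im}\Psi')^\perp=\ker\Phi$. By the implicit function theorem, the condition $\Psi\in\ker\Phi$ locally defines a manifold with tangent space $\ker\Psi'$.

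The vector $\Psi$ is always orthogonal to $Z$ and to $(u',-y')$. The line $\ker\Phi\cap Z^\perp$ is not orthogonal to $(u,-y)$, and hence not to nearby vectors. Thus $\Psi=0$ on the manifold near the base point. Finally, (2) gives $\delta u\in\operatorname{im}M$ and $\delta^Ty\in\operatorname{im}M^T$, so $\delta$ extends to a vector of $\ker\Psi'$. ∎

## 5 Critical Coefficients under Transformations

We first normalize a transformation $Q$. Add $x$ as free variables of zero cost, defined by real equations, and add slack variables to the inequalities. Then $Q$ reads

$$\min\ (\boldsymbol d+c)^Tu\quad\text{subject to}\quad\boldsymbol Gu=\boldsymbol g,\quad u_j\ge0\text{ for all signed }j,$$

where each index is either *signed* or free, and $c$ is padded by zeros. If $Q$ originally had no critical coefficients, then

$$\text{every uncertain entry of }\boldsymbol G\text{ in a free column lies in a row with a slack variable.} \tag{3}$$

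A scenario $s$ is *admissible* if it has an optimum for some $c$. In that case, the least cost $\psi_s(x)=\min\{d^Tu: u\text{ feasible},\ x(u)=x\}$ is a proper polyhedral convex function. Every point of its domain $P_s$ is therefore optimal for some $c$. For a cone $K$, put $K^*=\{c:c^Tx\ge0\text{ for all }x\in K\}$.

**Lemma 4.** *Let $K$ be a polyhedral cone and $O$ a non-empty set with $O+K^*\subseteq O$. Suppose that $\|x_B\|\le L\|x_N\|$ on $K$ and $\|c_N\|\le L\|c_B\|$ on $O$. Then $K=\{x:x_B=Tx_N\}$ for some matrix $T$, and $O=K^\perp$.*

*Proof.* The second inequality also holds on $K^*$. Hence the projection of $K$ to $x_N$ has a trivial dual cone and is the whole space. For $x\in K$, choose $x'\in K$ with $x'_N=-x_N$. The first inequality gives $x+x'=0$, so $K$ is a subspace of the stated form. For $c\in O$, add the vector of $K^\perp$ with $B$-part $-c_B$. The result lies in $O$ and must be zero. Thus $O=K^\perp$. ∎

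### 5.1 General Case

In this section, $\boldsymbol b$ is arbitrary and (1) has no inequalities. By regularity and compactness, an exact transformation satisfies, for some $L$,

$$\|x_B\|\le L(1+\|x_N\|)\quad\text{and}\quad\|c_N\|\le L\|c_B\|\qquad\text{whenever }x\in\mathcal S_Q(c). \tag{4}$$

Condition (4) is much weaker than exactness. It holds as soon as each $\mathcal S_Q(c)$ lies in the corresponding optimal set of one wider interval system for which $B$ is still a regular basis.

Assume (4). For an admissible $s$, let $K_s$ be the recession cone of $P_s$, and let $O_s$ be the set of objectives having an optimum. Lemma 4 gives $K_s=\{x:x_B=T_sx_N\}$ and $O_s=K_s^\perp$. The key fact is that only a critical coefficient can turn this subspace continuously.

**Theorem 3.** *If $Q$ satisfies (4) and has no critical coefficients, then $T_s$ takes only finitely many values.*

*Proof.* It suffices to treat one entry $(T_s)_{ij}$. Impose $x_l=0$ for $l\in N\setminus\{j\}$, and regard only $x:=x_j$ and $z:=x_i$ as outputs. Admissible scenarios stay admissible. Condition (4) is inherited, since the multipliers of the new equations can be absorbed into $c_N$. We may thus assume that $K_s$ is the line $z=\tau_sx$ and $O_s$ is the line $c_x=-\tau_sc_z$. Suppose that $\tau_s$ takes infinitely many values.

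**Step 1: choosing a scenario.** Let $X$ be the set of tuples $(s,u,y,c)$ such that $c\ne0$, $u$ is feasible in $s$, and $y$ is dual feasible for $c$. The last condition says that $\hat d:=G^Ty-c$ satisfies $\hat d\le d$, with equality at the free indices. Exactly the admissible scenarios occur in $X$, and $\tau=-c_x/c_z$ is continuous on $X$.

Let $J=J(s)$ consist of the free indices and of the signed indices that are positive in some recession direction of the feasible set. The *pattern* of a point of $X$ records

- the set $J$ and the rank of $G_J$,
- which coefficients are at their bounds, and
- which of the numbers $u_j$ and $d_j-\hat d_j$ vanish for signed $j$.

The pattern is locally constant on an open dense semialgebraic subset of $X$. By continuity, $\tau$ takes infinitely many values on this subset. Hence the subset contains a smooth curve with $\dot\tau\ne0$ at some point $(s,u,y,c)$, which we fix.

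There is a recession direction positive at all signed $j\in J$. In particular, the recession directions span $\ker G_J$. By Farkas' lemma, there is a vector $h$ with $(G^Th)_j=0$ for $j\in J$ and $(G^Th)_j<0$ for $j\notin J$. Adding small multiples of these two vectors to $u$ and $y$ preserves the pattern. Thus

$$u_j>0\ \text{ for signed }j\in J,\qquad \hat d_j<d_j\ \text{ for }j\notin J. \tag{5}$$

**Step 2: encoding it as a triple.** Put $I=\{j\notin J:u_j>0\}$. Let $M$ be the matrix of the following system in the unknowns $\xi_0$ and $\xi_j$, $j\in J\cup I$:

$$
\begin{aligned}
\hat d^T\xi-v\xi_0&=0 &&\text{(row 0)},\\
g\xi_0-G\xi&=0 &&\text{(constraint rows)},\\
\xi_j-w_j\xi_0&=0,\quad j\in I &&\text{(fixing rows)},\\
z(\xi)-\tau x(\xi)-\beta\xi_0&=0 &&\text{(slope row)}.
\end{aligned}
$$

Here $v,w,\beta$ are chosen so that $(1,u)$ is a solution. The vector $(1,y,0,c_z)$ lies in the left kernel $U^+$. The constraint and fixing rows have the kernel

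$$V=\mathbb R(1,u)\oplus\ker G_J,$$

and the other two rows vanish on $V$. Hence $V=\ker M$.

Let $E$ contain the positions of $v,w_j,\tau,\beta$, of the entries of $G,g$ strictly inside their intervals, and of those $\hat d_j$ for which $\hat d_j<d_j$ or $d_j$ is strictly inside its interval. Any matrix $M'$ close to $M$ and differing only on $E$ determines a scenario. We read $G',g'$ from $M'$, put $d'_j=\hat d'_j$ wherever $\hat d_j=d_j$, and keep the other coefficients. The slope row is not used in this rule.

By (5), every nearby triple with such a matrix gives, after normalizing the coordinates indexed by $0$, a nearby point of $X$. This point has the same pattern, and its slope is the one in the slope row of $M'$. The above description of the kernel therefore applies to $M'$, and $\operatorname{rank}M'=\operatorname{rank}M$.

**Step 3: passing to a circuit.** Replace the two kernel vectors by a nearby generic pair. The curve from Step 1 gives a matrix curve of constant rank that changes only on $E$. By Lemma 2 and (2), its velocity is a dependency, which is non-zero at the position of $\tau$. So this position lies in a circuit $D$. Its form is non-zero, hence $|D|\ge2$.

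Lemma 3 gives a curve $M(t)$ changing only on $D$, with velocity $\delta$ non-zero throughout $D$. By Step 2, its rank is constant. Lemma 2 and the dimension formula show that $U^+_D$ and $V_D$ are orthogonal complements for the pairing $\sum_e\delta_e\eta_e\xi_e$.

Delete the slope row, obtaining $M^\circ$, $M^\circ(t)$ and $D^\circ$. The kernel of $M^\circ$ is $V$, so $M^\circ(t)$ also has constant rank. Its left kernel $U$ consists of the vectors of $U^+$ vanishing at the slope row. Since $D$ meets this row, $U_{D^\circ}$ and $V_{D^\circ}$ are again orthogonal complements.

Call $S\subseteq D^\circ$ a *separator* if $V_{D^\circ}=V_S\oplus V_{D^\circ\setminus S}$. Equivalently, the same holds for $U$. Separators are closed under complement and intersection, so the minimal non-empty ones partition $D^\circ$. We call them *components*. For every separator $S$, the spaces $U_S$ and $V_S$ are orthogonal complements.

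Choose $\zeta$ with $\zeta_0=0$ such that $\zeta^TM^\circ$ is the slope row, and put $\omega_S(\xi)=\sum_{e\in S}\delta_e\zeta_e\xi_e$. Since $(\zeta,-1)\in U^+$, orthogonality gives

$$\textstyle\sum_S\omega_S(\xi)=-\dot\tau\,x(\xi)-\dot\beta\,\xi_0\qquad(\xi\in V), \tag{6}$$

where the sum is over the components, and $\dot\tau\ne0$ and $\dot\beta$ are derivatives along $M(t)$.

From now on, $u$ and $y$ denote vectors of $V$ and $U$. Call $u$ *good* if it is positive at $0$ and at all signed indices. Call $y$ *good* if $y_0>0$ and the constraint part of $y/y_0$ satisfies the dual inequalities strictly outside $J$. Good vectors form open sets. There are good $u$ with $u_0=1$ and any prescribed $x(u)$, since we may add recession directions. Good $y$ exist as well, since row 0 is a combination of the other rows, and $h$ extends to a vector of $U$ that we may add.

We record one consequence. Let $(u',y')$ be close to a good pair, and let $M'$ be close to $M^\circ$ and differ only on $E$. Then:

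> (∗) If $M'u'=0$ and $y'^TM'+\alpha x+\beta'\xi_0=0$ as a linear form in $\xi$, then the scenario of $M'$ is admissible and $\alpha=0$.

Indeed, after normalization, $u'$ is feasible and $y'$ is dual feasible for $(c_x,c_z)=(\alpha/y_0',0)$, so (4) applies.

**Step 4: moving one component.** Fix a component $S$ and put $S'=D^\circ\setminus S$. Let $M_S(t)$ agree with $M^\circ(t)$ on $S$ and with $M^\circ$ elsewhere. We claim that it has constant rank.

Put $V(t)=\ker M^\circ(t)$, for small $t\ne0$. If $\xi\in V(t)$ and $\eta\in U$ vanishes on $S$, then

$$\textstyle\sum_{e\in S'}(M_e(t)-M_e)\,\eta_e\xi_e=0 .$$

The weights are non-zero, and the restrictions of such $\eta$ fill $U_{S'}$. Hence $\dim V(t)_{S'}\le\dim V_{S'}$. The kernel of $M_S(t)$ contains both $\{\xi\in V(t):\xi_{S'}=0\}$ and $\{\xi\in V:\xi_S=0\}$. Their intersection lies in $\{\xi\in V:\xi_{D^\circ}=0\}$. So their sum has dimension at least

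$$\dim V-\dim V_{S'}-\dim V_S+\dim V_{D^\circ}=\dim V,$$

which proves the claim. By Lemma 2 and (∗), the scenarios of $M_S(t)$ are admissible.

Let $W=\{\xi\in V:\xi_0=x(\xi)=0\}$. The vectors $r\in W$ positive at all signed $j\in J$ form a non-empty open subset of $W$. The forms $\xi_0$ and $x$ are independent on $V$, so such an $r$ extends to a curve $r(t)\in\ker M_S(t)$ with $r_0(t)=x(r(t))=0$. This is a recession direction of an admissible scenario, and thus $z(r(t))=0$. Differentiating $\zeta^TM_S(t)r(t)=0$ gives $\omega_S(r)=0$.

Therefore, each $\omega_S$ is a combination of $x$ and $\xi_0$ on $V$. By (6), we can fix $S$ such that

$$\omega_S=\alpha x+\beta'\xi_0\ \text{ on }V,\qquad\alpha\ne0 .$$

**Step 5: $S$ is not a singleton.** Suppose that $S=\{(i,j)\}$. Then $\zeta_i\ne0$ and $V_S\ne0$, so $U_S=0$. On $V$, the coordinate $\xi_j$ is a non-zero multiple of $\omega_S$, so it is negative at some good vector. Hence $j$ is a free index. Since $\zeta_0=0$ and the fixing rows vary only in column $0$, the row $i$ is a constraint row.

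By (3), this row has a slack variable $l$. If $l\in J$, then column $l$ of $\zeta^TM^\circ$ gives $\zeta_i=0$. If $l\notin J$, then $h_i\ne0$, so $U_S\neq0$. Both are contradictions.

**Step 6: $S$ is not larger.** Suppose that $|S|\ge2$. Append the fixed row $\alpha x+\beta'\xi_0$ to $M^\circ$. The new kernels are $V'=V\cap\ker\omega_S$ and $U\times\{0\}$. Choose a good pair $(u,y)\in V'\times U$, generic for this matrix and the positions $S$. We may impose three further open dense conditions:

- the map $\Phi=(\varphi_e)_{e\in S}$ on the larger space $V\times U$ has maximal rank among all pairs in $V'\times U$;
- $y_e\ne0$ for all $e\in S$;
- for $\emptyset\ne R\subsetneq S$, the vector equal to $y$ on $R$ and to zero on $S\setminus R$ is not in $U_S$.

The last two are possible because $S$ is a component with at least two elements.

Let $\Gamma$ be the space of dependencies of the forms on $V'\times U$. By Lemma 3, it is spanned by velocities of curves of triples. By (∗), the multiplier of the appended row vanishes along these curves. Differentiating the dual equation gives $y^T\gamma\xi=0$ for all $\gamma\in\Gamma$ and all $\xi\in V$. Hence

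$$\Phi(V\times U)=\Gamma^\perp=\Phi(V'\times U),$$

and there is a pair $(\xi^*,\eta^*)\in\ker\Phi$ with $\xi^*\notin V'$.

Write $\eta^*_e=-\lambda_ey_e$, so that $\xi^*_e=\lambda_eu_e$ on $S$. As in the proof of Lemma 3, maximality of the rank shows that $\Gamma$ is invariant under entry-wise multiplication by $\lambda$. Since $\Gamma$ contains the restriction of $\delta$ to $S$, it contains its restriction to each level set $R$ of $\lambda$. Thus $\sum_{e\in R}\delta_ey_e\xi_e=0$ for all $\xi\in V$. This says that $y$ restricted to $R$ lies in $U_S$, which forces $R=S$.

So $\lambda$ is constant and $\omega_S(\xi^*)=\lambda\,\omega_S(u)=0$, contradicting $\xi^*\notin V'$. ∎

**Theorem 4.** *Let $Q$ be a transformation of $\boldsymbol Ax=\boldsymbol b$ that satisfies (4) and $\mathcal S(c)\subseteq\mathcal S_Q(c)$ for all $c$. Then $Q$ has at least $\kappa(\boldsymbol A)$ critical coefficients. In particular, this holds for every exact transformation.*

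*Proof.* Let $Q$ have $k$ critical coefficients. By Theorem 3, only finitely many subspaces $K_s$ occur for each choice of their values. Hence the semialgebraic set $\mathcal W=\bigcup_sK_s\times K_s^\perp$ has dimension at most $k+n$.

Let $(x,c)\in\mathcal R$ arise from $A\in\boldsymbol A$, and choose $x^0$ with $Ax^0\in\boldsymbol b$. For each $t$, the point $x^0+tx$ is optimal for $c$ in some scenario $s(t)$ of $Q$. Thus $c\in K_{s(t)}^\perp$. By (4), every point of $P_s$ is within distance $L$ of $K_s$. So the distance from $x$ to $K_{s(t)}$ tends to zero as $t\to\infty$. Therefore, $\mathcal R$ lies in the closure of $\mathcal W$, and $n+\kappa(\boldsymbol A)\le n+k$. ∎

For example, not a single critical coefficient can be saved in the equation $z=\sum_{j=1}^k[0,1]x_j+\boldsymbol b$. We also obtain the announced dichotomy.

**Theorem 5.** *The following statements about $\boldsymbol Ax=\boldsymbol b$ are equivalent:*

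1. *It has an exact transformation of type (I), (II) or (III).*
2. *$A_\Delta|x|=0$ for all $x\in\ker A_c$.*
3. *Splitting the equations into inequalities is exact.*

*Proof.* Theorem 4 gives 1 ⇒ 2, and 3 ⇒ 1 is clear. Under 2, all $A\in\boldsymbol A$ have the same kernel $K$, and the feasible sets of all split scenarios are invariant under $K$. If $c\notin K^\perp$, neither program has an optimum. If $c\in K^\perp$, then every feasible solution of an original scenario is optimal, and splitting adds nothing by Theorem 1. ∎

### 5.2 Special Case: Homogeneous Equations

The previous argument used recession directions, so one might hope that bounds on the variables remove the obstruction. For homogeneous equations they do not, and we obtain an exact answer.

**Theorem 6.** *Let $\boldsymbol b=0$ and $f>0$ in (1). The least number of critical coefficients of an exact transformation is $\kappa(\boldsymbol A)$.*

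*Proof.* The upper bound is Theorem 2. Let $Q$ be exact. For points with $Cx<f$, we have $x\in\mathcal S_Q(c)$ if and only if $(x,c)\in\mathcal R$, and in that case $c^Tx=0$.

Call an admissible scenario *central* if $0\in P_s$. For such $s$, let $K_s$ now be the cone generated by $P_s$, and let $O_s=-\partial\psi_s(0)$ be the set of objectives for which $0$ is optimal. By Lemma 4, $K_s=\{x:x_B=T_sx_N\}$ and $O_s=K_s^\perp$. Consequently, $\psi_s$ attains its minimum on a whole neighborhood of $0$ in $K_s$.

**Central scenarios cover $\mathcal R$.** Let $(x,c)\in\mathcal R$. After scaling $x$, we may assume that the inequalities of (1) are strict on the ball of radius $\|x\|$ around $0$. Let $x$ be optimal for $c$ in $s$, and let $x'$ be the point of $P_s$ nearest to $0$. It is optimal for some $c'$, and hence also for $c'+x'$. Both objectives are orthogonal to $x'$, so $x'=0$ and $s$ is central. Moreover, $\psi_s(0)\le\psi_s(x)+c^Tx$, so $c\in O_s$. Thus $(x,c)\in K_s\times K_s^\perp$.

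As in Theorem 4, it remains to fix the critical coefficients, so that (3) holds, and to show that $T_s$ then takes finitely many values.

**Finiteness.** For a central $s$, consider the program with $c=0$. Let $v$ be its optimal value, and let $J$ consist of the free indices and of the signed indices positive in some optimal solution. Put

$$M=\begin{pmatrix}-v&d_J^T\\ g&-G_J\end{pmatrix},\qquad V=\ker M,\quad U=\ker M^T,\quad V'=\{\xi\in V:x_N(\xi)=0\}.$$

The space $V$ is spanned by the vectors $(1,u)$ with $u$ optimal, so $x(V)=K_s$. Define good vectors as before. The space $U$ contains one by strict complementarity. The space $V'$ contains one, since $0$ is in the relative interior of the image of the optimal face.

Suppose that $T_s$ takes infinitely many values. By stratification, there is a curve of central scenarios along which $M$ and $T$ are smooth, while $J$, the rank of $M$ and the set of coefficients at their bounds are constant, and some row $T_i$ has $\dot T_i\ne0$. Put $\delta=\dot M$. It is supported on the set $E$ of positions of $v$ and of the coefficients strictly inside their intervals.

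Choose $\zeta$ such that $\zeta^TM$ is the form $x_i-T_ix_N$. Extending each $\xi\in V$ along the curve and differentiating, we obtain

$$\eta^T\delta\xi=0,\qquad\zeta^T\delta\xi=-\dot T_i\,x_N(\xi)\qquad(\xi\in V,\ \eta\in U). \tag{7}$$

Append the fixed rows $x_N=0$ to $M$. The new kernels are $V'$ and $U\times\{0\}$. Take a good generic pair $(u,y)\in V'\times U$, and let $\Gamma$ be the space of dependencies on $E$. A nearby triple gives a scenario in which a point with $x_N=0$ is optimal for an objective with $c_B=0$, where $c_N$ is given by the multipliers of the new rows. Regularity of the basis forces $x_B=0$ and $c_N=0$. Differentiating along the curves of Lemma 3 gives

$$y^T\gamma\xi=0,\qquad\zeta^T\gamma u=0\qquad(\gamma\in\Gamma,\ \xi\in V). \tag{8}$$

By the first equality, $\Phi=(\varphi_e)_{e\in E}$ has the same image on $V\times U$ as on $V'\times U$. By (7), we can therefore choose $(\xi^*,\eta^*)\in\ker\Phi$ with $\zeta^T\delta\xi^*\ne0$.

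Put $E^*=\{e\in E:u_ey_e\ne0\}$. For $e\in E\setminus E^*$, genericity makes $\{e\}$ a circuit. Then (8) and genericity give

$$\eta_e\xi_e=0\quad(\xi\in V,\ \eta\in U),\qquad\zeta_eu_e=0. \tag{9}$$

Define $\gamma_e=\delta_e\xi^*_e/u_e=-\delta_e\eta^*_e/y_e$ on $E^*$, and $\gamma_e=0$ elsewhere. By (7) and (9),

$$\eta^T\gamma u=\eta^T\delta\xi^*=0,\qquad y^T\gamma\xi=-\eta^{*T}\delta\xi=0$$

for all $\eta\in U$ and $\xi\in V$. So $\gamma\in\Gamma$, and (8) yields $\sum_{e\in E^*}\delta_e\zeta_e\xi^*_e=0$.

Hence some $e\in E\setminus E^*$ has $\zeta_e\xi^*_e\ne0$. By (9), $u_e=y_e=0$. As the pair is good, $e$ lies in a free column and a constraint row. By (3), this row has a slack variable $l$. If $l\in J$, then column $l$ of $\zeta^TM$ gives $\zeta_e=0$. If $l\notin J$, then its strict dual inequality gives $y_e\ne0$. Both are contradictions. ∎

In particular, the bounded two-variable system of Example 1 has $\kappa=1$, so it has no exact transformation into any of the three usual forms.

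## 6 Conclusion

We showed that, for interval equations in free variables, the failure of the textbook transformations cannot be repaired by auxiliary variables, constraints or costs. Such a system with a regular basis can be brought into one of the usual forms only if plain splitting already works. Critical coefficients can nevertheless be reduced in number, and for homogeneous equations the minimum is exactly $\kappa(\boldsymbol A)$.

Two questions remain open. For a general right-hand side and $\kappa(\boldsymbol A)>0$, we only located the minimum between $\kappa(\boldsymbol A)$ and $n$. These bounds differ by one when all entries are uncertain. Furthermore, our lower bounds do not cover constructions tailored to a single objective vector.

## References

[1] D. I. Bernstein. Generic symmetry-forced infinitesimal rigidity: translations and rotations. arXiv:2003.10529, 2020.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

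[3] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37:10–16, 1962.

[4] E. Garajová, M. Hladík, and M. Rada. Interval linear programming under transformations: optimal solutions and optimal value range. *Cent. Eur. J. Oper. Res.*, 27(3):601–614, 2019.

[5] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[6] M. Hladík. Interval linear programming: a survey. In *Linear Programming: New Frontiers in Theory and Applications*, pages 85–120. Nova Science, 2012.

[7] M. Hladík. Transformations of interval linear systems of equations and inequalities. *Linear Multilinear Algebra*, 65(2):211–223, 2017.

[8] W. Li. A note on dependency between interval linear systems. *Optim. Lett.*, 9:795–797, 2015.

[9] M. Rada, M. Hladík, and E. Garajová. Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases. arXiv:1712.00350, 2017.

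[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
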